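# Flatness of Nonsingular Monge Systems with Large Rulings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity sets of a flat control system are ruled by straight lines. We prove a converse for systems of $k$ equations $P(x,\dot x)=0$ which are polynomial in $\dot x$, of degrees between $2$ and $d$, and whose velocity sets are nonsingular in complex projective space. If these sets are ruled by affine subspaces of a certain dimension $N(k,d)$, the system is locally flat at generic points, however its coefficients depend on $x$. It has a flat output involving at most $d-2$ derivatives of the input, and none depending on the state alone. Consequently, once the number of unknowns is large in terms of $k$ and $d$, every such holomorphic system is generically flat, and every such real system of odd degrees is flat on a nonempty open set. Without nonsingularity, a holomorphic system is generically equivalent to a system in boundedly many unknowns together with free variables.

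## I. INTRODUCTION

A control system
$$\dot x=f(x,u) \tag{1}$$
with $n$ states and $m$ inputs is flat [1] if there are $m$ functions
$$y=\varphi(x,u,\dot u,\dots,u^{(q)})$$
whose time evolution is free and from which $x$ and $u$ can be recovered by differentiation alone. Deciding flatness is a form of Monge's problem of solving underdetermined differential equations without integration [2], [3].

Most known sufficient conditions are integrability conditions, which a small perturbation of the system destroys; see [4] for a recent account. Exceptions include controllable control-affine systems with $n=m+1$ [5] and controllable driftless systems with $n=m+2$ [6]. For systems which are nonlinear in the input, the main general result is negative. By the ruled manifold criterion of Sluis and Rouchon [7], [8], the velocity set of a flat system contains a straight line through each velocity at which the system is flat. The converse is delicate already for $n=3$, $m=2$ [9].

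Gstöttner, Kolar and Schöberl [10] showed that derivatives of the input cannot always be avoided. Their system, the Monge equation $2\dot x_1(\dot x_3-x_1)=\dot x_2^2$, is flat but has no $(x,u)$-flat output. One component of its flat output turns it into a simpler time-varying system. The other component is built from that system and thereby involves the derivative of the first. We show that this mechanism, when iterated, makes whole open classes of systems flat.

We eliminate the input and consider $k=n-m$ equations
$$P_a(x,\dot x)=0,\qquad a=1,\dots,k, \tag{2}$$
where $P_a$ is a polynomial in $\dot x$ of degree at most $d_a\le d$. In the *real case* the coefficients are smooth functions of $x\in\mathbb R^n$. In the *complex case* they are holomorphic functions of $x\in\mathbb C^n$. Let $V_x=\{v:P(x,v)=0\}$ be the velocity set, and let $\hat P_a(\tau,v)=\tau^{d_a}P_a(x,v/\tau)$. We call (2) *nonsingular* if, for each $x$, the differentials $d\hat P_1,\dots,d\hat P_k$ are independent at every nonzero complex common zero of the $\hat P_a$. This is a pointwise condition, and generic polynomials satisfy it.

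**Theorem 1.** *For $k\ge1$ and $d\ge2$ there are integers $N$ and $n_0$ such that the following holds for every nonsingular system (2) with $2\le d_a\le d$ and $n>k$.*

*(a) If $V_{x_0}$ contains an $N$-dimensional affine subspace through $v_0$, then every jet of the system over $(x_0,v_0)$ is a limit of jets at which the system is flat.*

*(b) In the complex case, if $n\ge n_0$, the system is flat at generic jets.*

*(c) In the real case, if $n\ge n_0$ and all $d_a$ are odd, then over every $x_0$ there is a jet at which the system is flat.*

*The flat outputs in (a)–(c) depend only on $x,u,\dots,u^{(d-2)}$. No flat output of the system depends on $x$ alone.*

For singular systems there is a structure theorem.

**Theorem 2.** *For all $k$ and $d$ there is an integer $n_1$ with the following property. At generic jets of any complex system (2), there is an invertible differential change of unknowns $x\mapsto(z,Q,y)$ which transforms the system into*
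$$G_a(z,\dot z,Q)=0,\qquad a=1,\dots,k,$$
*where $\dim z+\dim Q\le n_1$ and $y$ is free.*

**Remark 3.** The hypotheses of Theorem 1 cannot simply be dropped. The real equation $\dot x_1^2+\dots+\dot x_n^2=1$ is nonsingular, but its velocity set contains no line. The velocity set of $\dot x_2=\dot x_1^2$ in $n$ unknowns is a cylinder, to which the theorem does not apply because it is singular at infinity. Section V shows that in (c) flatness need not hold at all generic jets.

The proofs combine ideas from two other subjects. Lowering the degree of a polynomial along a linear space on which it vanishes is the basis of Morin's unirationality theorem; see [11], [12]. Here the linear space has to be replaced by a foliation. We obtain it with Nash's method for isometric immersions [13], which Gromov extended to forms of higher degree and to horizontal submanifolds [14]. Theorem 2 adapts the regularization procedure of Schmidt [15] and Ananyan–Hochster [16].

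## II. PRELIMINARIES

We write $\mathbb K$ for $\mathbb R$ or $\mathbb C$. Functions are smooth or holomorphic accordingly, and all constructions are local. A *jet* is a sequence $(x,\dot x,\ddot x,\dots)$. Functions of jets depend on finitely many entries, and jets carry the product topology.

A *jet of the system* (2) is a jet at which $P=\dot P=\dots=0$ and $\partial P/\partial\dot x$ has rank $k$. Near such a jet, (2) has the form (1), and $(x,u,\dot u,\dots)$ are coordinates on the jets of the system. *Generic* means on an open dense subset.

**Definition 4.** A *chart* at a jet is an $n$-tuple $z=\varphi(x,\dot x,\dots)$ for which there is a substitution $x=F(z,\dot z,\dots)$ such that the two are mutually inverse near the jet and its image. The system is *flat* at one of its jets if there is such a pair of inverse substitutions between its solutions and arbitrary curves $y$ in $\mathbb K^m$.

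Flatness is an open condition on the jet. If $(P,y)$ is a chart at a jet of the system, then $y$ is a flat output there, as one sees by setting $P=0$ in the inverse substitution.

We use the following two results.

**Theorem 5.** *(a) (Birch [17].) For given $k,d,N$ and sufficiently large $n$, any $k$ real forms of odd degrees at most $d$ in $n$ variables vanish on a common real subspace of dimension $N+1$.*

*(b) ([15], [16].) For given $d,b$ there is an integer $h$ with the following property. Over an algebraically closed field of characteristic zero, let a form of degree between $2$ and $d$ have a gradient which vanishes on a set of codimension less than $b$. Then the form is a sum of at most $h$ products of two forms of positive degree.*

Birch's statement for rational coefficients implies (a) by approximation and compactness of the Grassmannian.

For a vector space $L$, let $\mathcal P_j(L)$ be the polynomials of degree at most $j$ on $L$, and $\mathcal H_j(L)$ the forms of degree $j$.

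**Definition 6.** A *list* $\mathbf p$ on a vector space $E$ consists of finitely many polynomials $p_i\in\mathcal P_{d_i}(E)$ with $d_i\ge1$ and $p_i(0)=0$, and finitely many skew bilinear forms $\Omega_j$. Its *type* records the numbers $d_i$ and the number of skew forms. A subspace $L\subset E$ is *regular* if all members of the list vanish on $L$ and the linear map
$$\rho_L:E\to\bigoplus_i\mathcal P_{d_i-1}(L)\oplus\bigoplus_jL^*,\qquad w\mapsto\big(\partial_wp_i|_L,\ \Omega_j(w,\cdot)|_L\big)$$
is onto.

Every subspace of a regular subspace is regular.

**Proposition 7.** *(a) If $L$ is regular, the map $A\mapsto A^*\mathbf p$, from $\operatorname{Hom}(L,E)$ to the lists of the same type on $L$, is a submersion at the inclusion. In particular, having a regular subspace of given dimension is an open condition on the list.*

*(b) Let $e_1,\dots,e_r$ be linear forms which are independent modulo the $dp_i(0)$. If $\mathbf p$ has a regular subspace of dimension $\nu+2r$, then $(\mathbf p,e_1,\dots,e_r)$ has one of dimension $\nu$.*

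*(c) Fix a type and $\nu=\dim L$, and let $c$ be the dimension of the target of $\rho_L$. Every space of dimension at least $\nu+c$ carries a list of this type with a regular subspace of dimension $\nu$.*

*Proof.* (a) The derivative in the direction $\lambda\otimes w$, with $\lambda\in L^*$ and $w\in E$, is
$$\big(\lambda\,\partial_wp_i|_L,\ \lambda\wedge\Omega_j(w,\cdot)|_L\big).$$
These lists span all lists, since $\rho_L$ is onto. The second assertion follows from the implicit function theorem and the openness of surjectivity.

(b) By induction it suffices to treat one form $e$. Suppose that $e$ factors through $\rho_{L'}$ for every hyperplane $L'\subset L$. Then $e=\lambda\circ\rho_L$ for a unique functional $\lambda$, and $\lambda$ annihilates every tuple which vanishes on some hyperplane. Such tuples span all tuples vanishing at $0$. Hence $e$ is a combination of the $dp_i(0)$, a contradiction. So $(\rho_{L'},e)$ is onto for some $L'$, and $L'\cap\ker e$ is regular for the extended list.

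(c) Let $W$ be the target of $\rho_L$, with elements $w=(f_i,\lambda_j)$. On $L\oplus W$ put
$$p_i(l,w)=f_i(l),\qquad \Omega_j\big((l,w),(l',w')\big)=\lambda_j(l')-\lambda_j'(l).$$
Then $L$ is regular. In higher dimension, pull this list back by a projection. $\square$

The next proposition supplies regular subspaces. It is a variant of a lemma on linear systems in [11]. For the use of Borel's fixed point theorem in this context, see Starr [18] and also [12].

**Proposition 8.** *Let $\Gamma_i:M\to W^*$ be finitely many homogeneous polynomial maps, of degrees $g_i\ge0$, between complex vector spaces. Assume that every nontrivial linear combination of maps of equal degree has a zero set which is empty or of codimension at least $b$. Put $c=\sum_i\binom{\nu+g_i}{g_i}$. Then the maps $A\in\operatorname{Hom}(\mathbb C^{\nu+1},M)$ for which*
$$W\to\bigoplus_i\mathcal H_{g_i}(\mathbb C^{\nu+1}),\qquad w\mapsto\big(\langle\Gamma_i\circ A,w\rangle\big)_i \tag{3}$$
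*is not onto form an algebraic set which is empty or of codimension greater than $b-c$.*

*Proof.* Consider the pairs $(A,[\lambda])$ such that the nonzero functional $\lambda$ annihilates the image of (3). They form a closed subset of $\operatorname{Hom}(\mathbb C^{\nu+1},M)\times\mathbb P^{c-1}$. Let $Z$ be an irreducible component. It is invariant under the connected group $GL_{\nu+1}$. Scaling $A$ to zero shows that $Z\cap(\{0\}\times\mathbb P^{c-1})$ is nonempty.

This invariant projective set contains a point $(0,[\lambda])$ fixed by a Borel subgroup. Such a $\lambda$ is a highest weight vector. It therefore has the form $\lambda(f)=\sum_ic_if_i(l)$, where $l\neq0$ and the indices with $c_i\ne0$ have equal degree.

The fiber of $Z$ over $[\lambda]$ is nonempty and lies in $\{A:\sum_ic_i\Gamma_i(Al)=0\}$, which has codimension at least $b$. Hence
$$\dim Z\le(\nu+1)\dim M-b+c-1.\qquad\square$$

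Finally, we need a perturbation result. Let $\sigma_a^\varepsilon(\vartheta,x;p)$, $a\in I$, be forms of degree $d\ge1$ in $p\in E$, whose coefficients depend on $(\varepsilon,\vartheta,x)$ near the origin, with $x\in E$. For a map $G(\vartheta,\zeta)$ into $E$, with $\zeta\in\mathbb K^s$, define the following forms in $v\in\mathbb K^s$:
$$
\begin{aligned}
S_a^\varepsilon(G)&=\sigma_a^\varepsilon(\vartheta,G;G_\zeta v),\\
\alpha_a&=\partial_p\sigma_a^\varepsilon(\vartheta,G;G_\zeta v),\\
\beta_a&=\partial_x\sigma_a^\varepsilon(\vartheta,G;G_\zeta v)-\textstyle\sum_iv_i\,\partial_{\zeta_i}\alpha_a .
\end{aligned}
$$

**Proposition 9.** *Let $G_0(0)=0$ and $S^0(G_0)=0$. Assume that for $G=G_0$ and $\varepsilon=0$ the map*
$$E\to\big(\mathcal H_{d-1}(\mathbb K^s)\oplus\mathcal H_d(\mathbb K^s)\big)^I,\qquad w\mapsto(\alpha_aw,\ \beta_aw)_{a\in I} \tag{4}$$
*is onto at the origin. Then, on a fixed neighborhood of the origin and for small $\varepsilon$, there are solutions of $S^\varepsilon(G_\varepsilon)=0$ with $G_\varepsilon\to G_0$ in $C^2$ as $\varepsilon\to0$.*

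This is an instance of the Nash–Gromov method. A proof is given in the appendix.

## III. LOWERING THE DEGREE

Let $(\eta,\xi)$ be a chart, with $\xi$ in a vector space $E$. Suppose that
$$P_a=P_a(\pi,\xi,\dot\xi), \tag{5}$$
where $\pi$ is a finite collection of components of $\eta$ and their derivatives, and $P_a$ has degree at most $d_a\ge1$ in $\dot\xi$. At a fixed jet, indicated by the subscript $0$, define
$$
\begin{aligned}
p_a(v)&=P_a(\pi_0,\xi_0,\dot\xi_0+v)-P_a(\pi_0,\xi_0,\dot\xi_0),\\
\Omega_a&=d_\xi\big(\partial_{\dot\xi}P_a\cdot d\xi\big)\qquad\text{for those }a\text{ with }d_a=1,\\
e_a&=\partial_\xi P_a-\tfrac{d}{dt}\partial_{\dot\xi}P_a .
\end{aligned}
$$
We call $(p_a,\Omega_a)$ the *velocity list* and $(p_a,\Omega_a,e_a)$ the *full list*.

Let $\xi=F(\pi,\eta',\xi')$ be a local diffeomorphism in $(\eta',\xi')$ for each $\pi$. Then $(\eta,\eta',\xi')$ is a chart, and
$$\dot\xi=T+F_{\xi'}\dot\xi',\qquad T=F_\pi\dot\pi+F_{\eta'}\dot\eta'. \tag{6}$$
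Thus $P$ again has the form (5), with $(\eta,\eta')$ in place of $\eta$. The new full list is the pullback of the old one by $F_{\xi'}$. For $p_a$ and $\Omega_a$ this follows from (6). For $e_a$ it is the covariance of the Euler–Lagrange expression.

Define
$$N_1=k,\qquad s_d=N_{d-1}+k+k\binom{N_{d-1}+d-1}{d-1},\qquad N_d=\frac{s_d(s_d+3)}2,$$
and put $\nu(k,d)=N_d+2k+2$.

**Theorem 10.** *Let $x=(\eta,\xi)$, where $\eta$ may be absent. Let $P_a(x,\dot x)$, $a=1,\dots,k$, be polynomial in $\dot x$ of degree at most $d_a$, with $1\le d_a\le d$. Assume that at some jet:*

*(i) the velocity list has a regular subspace of dimension $\nu(k,d)$;*

*(ii) $\dot\xi\ne0$, and the $2k$ covectors $dp_a(0),e_a$ are independent.*

*Then there are functions $y(x,\dot x,\dots,x^{(d-1)})$ such that $(\eta,P,y)$ is a chart at this jet.*

*Proof.* We may assume $d=\max d_a$. Choose a linear form $\ell$ on $E$ which is independent of the covectors in (ii) and satisfies $\ell(\dot\xi_0)\ne0$. Apply Proposition 7(b) to $e_1,\dots,e_k,\ell$. Then append $\ell(\xi)$ to $\eta$ and replace $E$ by $\ker\ell$. This gives the following situation.

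$(\mathrm A_d)$ The functions $P_a$ have the form (5) with $d_a\le d$. A component $\pi_1$ of $\pi$ satisfies $\dot\pi_1\ne0$ at the jet. The full list $\mathbf p$ has a regular subspace $L$ of dimension $N_d$.

We show that for $d\ge2$ a change of chart leads from $(\mathrm A_d)$ to $(\mathrm A_{d-1})$, and that $(\mathrm A_1)$ yields the required chart.

***Case 1: $d\ge2$.*** Let $I=\{a:d_a=d\}$. For $a\in I$, let $\sigma_a(\pi,\xi;\dot\xi)$ be the part of $P_a$ of degree $d$, and put $\sigma_a^0=\sigma_a(\pi_0,\xi_0;\cdot)$. Write $s=s_d$ and identify $L$ with $\mathbb K^s\oplus\mathbb K^{s(s+1)/2}$, with coordinates $l_i$ and $l_{ij}$, $i\le j$. Let $\mathrm{pr}$ be the projection onto $\mathbb K^s$.

We first choose the list which the new chart is to approximate. Consider the type of a full list with degrees $\min(d_a,d-1)$. By Proposition 7(c), there is a list $\mathbf m$ of this type on $\mathbb K^s$ with a regular subspace of dimension $N_{d-1}$. If $d=2$, it contains skew forms $\Theta_a$, $a\in I$, which have no counterpart in $\mathbf p$. Let $\mathbf m^-$ be $\mathbf m$ without these forms. We regard $\mathbf m^-$ as a list of the same type as $\mathbf p$.

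By Proposition 7(a), for a small $\delta\ne0$ there is an injective $A:L\to E$, close to the inclusion, such that
$$A^*\mathbf p=\delta\,\mathrm{pr}^*\mathbf m^-. \tag{7}$$
In particular, $\sigma_a^0\circ A=0$ for $a\in I$. Moreover, the map
$$E\to\mathcal H_{d-1}(L)^I,\qquad w\mapsto(\partial_w\sigma_a^0\circ A)_{a\in I} \tag{8}$$
is onto, because this holds at the inclusion.

Next we choose a curve $A(\lambda)$ with $A(0)=A$ and $\sigma^0_a\circ A(\lambda)=0$. For $d>2$, take the constant curve. For $d=2$, regard $\sigma^0_a$ as a symmetric bilinear form, and use (8) to choose $B:L\to E$ with
$$\sigma_a^0(Bl,Al')=\Theta_a(\mathrm{pr}\,l,\mathrm{pr}\,l'). \tag{9}$$
By (8), the map $\tilde A\mapsto(\sigma^0_a\circ\tilde A)_{a\in I}$ is a submersion at $A$. Since the $\Theta_a$ are skew, $B$ is tangent to its zero set. We can therefore choose the curve with $A'(0)=B$.

Let $\mu$ range over a complement of $A(\mathbb K^s)$ in $E$. With the parameters $\vartheta=(\tilde\pi,\mu)$, put
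$$
\begin{aligned}
\sigma_a^\varepsilon(\vartheta,x;p)&=\sigma_a(\pi_0+\varepsilon\tilde\pi,\ \xi_0+\varepsilon x;\ p),\\
G_0(\vartheta,\zeta)&=\mu+A(\tilde\pi_1)\big(\zeta,(\zeta_i\zeta_j)_{i\le j}\big).
\end{aligned}
$$
Then $S^0(G_0)=0$. Writing $f_a=\partial_w\sigma_a^0\circ A$, we have at the origin
$$\alpha_aw=f_a(v,0),\qquad \beta_aw=-2\sum_{i\le j}v_iv_j\,\frac{\partial f_a}{\partial l_{ij}}(v,0).$$
By (8), the $f_a$ are arbitrary forms of degree $d-1\ge1$. Their restrictions to $\mathbb K^s$ and their first derivatives with respect to the $l_{ij}$ along $\mathbb K^s$ can be prescribed independently. Hence (4) is onto, and Proposition 9 gives $G_\varepsilon$.

For small $\varepsilon\neq0$, define
$$F(\pi,\eta',\xi')=\xi_0+\varepsilon\,G_\varepsilon\Big(\frac{\pi-\pi_0}\varepsilon,\frac{\eta'}\varepsilon,\frac{\xi'}\varepsilon\Big).$$
The map $(\mu,\zeta)\mapsto G_0(0,\mu,\zeta)$ is a local diffeomorphism fixing the origin. Thus $G_\varepsilon(0,\cdot,\cdot)$ has a nondegenerate zero which tends to the origin, and $F$ defines a change of chart at our jet.

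Since $\sigma_a(\pi,F;F_{\xi'}\dot\xi')$ vanishes identically, every $P_a$ has degree at most $d-1$ in $\dot\xi'$. At the jet, $F_{\xi'}\to A|_{\mathbb K^s}$ as $\varepsilon\to0$. By (7), the pullback of $\mathbf p$ tends to $\delta\mathbf m^-$.

For $d=2$, the new full list also contains skew forms $\Omega_a'$, $a\in I$. Let $\gamma_a(\pi,\xi)\dot\xi$ be the linear part of $P_a$. By (6),
$$\Omega'_a=d_{\xi'}\big(2\sigma_a(T,F_{\xi'}d\xi')+\gamma_aF_{\xi'}d\xi'\big).$$
At the jet, the first derivatives of $F$ and the value of $\dot\eta'$ remain bounded as $\varepsilon\to0$. The terms containing $F_{\xi'\xi'}$ cancel by skew symmetry. Furthermore,
$$\varepsilon\,T_{\xi'}\to\dot\pi_1B|_{\mathbb K^s}.$$
It follows from (9) that $\varepsilon\Omega_a'\to4\dot\pi_1\Theta_a$.

Thus, after its members are multiplied by nonzero constants, the new full list tends to $\mathbf m$. Such factors do not affect regular subspaces. By Proposition 7(a), $(\mathrm A_{d-1})$ holds for small $\varepsilon$.

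***Case 2: $d=1$.*** Now $\dim L=k$ and $P_a=\sigma_a(\pi,\xi)\dot\xi+c_a(\pi,\xi)$. Proposition 7(a) gives an injective $A:\mathbb K^k\to E$ such that
$$p_a\circ A=0,\qquad A^*\Omega_a=0,\qquad e_a(Av)=\delta v_a \tag{10}$$
with $\delta\ne0$, and such that $w\mapsto(p_a(w),\Omega_a(w,A\,\cdot))_a$ is onto.

Take $\xi_0=0$. Splitting the first derivative of $\sigma_a$ into its symmetric and skew parts gives
$$\sigma_a(\pi_0,\xi)\,d\xi=dz_a+\tfrac12\Omega_a(\xi,d\xi)+O(|\xi|^2)\,d\xi,$$
where $z_a$ is $p_a$ plus a quadratic form. Complete $z$ to coordinates $(z,\chi)$, where $\chi$ is a linear projection onto $E_0=\bigcap_a\ker p_a$. Substitute
$$z=\varepsilon^2\tilde z,\qquad\chi=\varepsilon\tilde\chi,\qquad\pi=\pi_0+\varepsilon^2\tilde\pi.$$
The forms $\sigma_a^\varepsilon=\varepsilon^{-2}\sigma_a\,d\xi$ extend to $\varepsilon=0$, where they equal $d\tilde z_a+\frac12\Omega_a(\tilde\chi,d\tilde\chi)$. By (10), a solution of $S^0(G_0)=0$ is
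$$\tilde z_a=\omega_a-\tfrac12\Omega_a(\mu,A\zeta),\qquad\tilde\chi=\mu+A\zeta.$$
Here $\omega\in\mathbb K^k$, the vector $\mu$ ranges over a complement of $\operatorname{im}A$ in $E_0$, and $\vartheta=(\tilde\pi,\omega,\mu)$.

At the origin, $\alpha_aw=d\tilde z_a(w)$ and $\beta_aw=\Omega_a(d\tilde\chi(w),Av)$. Hence (4) is onto, and Proposition 9 applies. As in Case 1, $G_\varepsilon$ defines a change of chart, with $\eta'=(\omega,\mu)$ and $\xi'=\varepsilon\zeta$, and $F_{\xi'}\to A$ at the jet.

In this chart $P$ does not depend on $\dot\xi'$. Therefore $\partial P_a/\partial\xi'$ is the new Euler–Lagrange covector $e_a\circ F_{\xi'}$. By (10), the $k\times k$ matrix $\partial P/\partial\xi'$ is invertible for small $\varepsilon$. We may thus replace $\xi'$ by $P$ and obtain the chart $(\eta,\eta',P)$.

It remains to count derivatives. In each step, $F$ needs to involve only $\pi_1$ and the components of $\pi$ occurring in the $\sigma_a$. In the first step these are functions of $x$, so the new coordinates are functions of $x$ and the new parameters have order at most one. Each further step raises both orders by at most one. There are $d$ steps, so all functions appended to $\eta$ have order at most $d-1$. $\square$

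Condition (ii) can be achieved by an arbitrarily small change of the jet.

**Proposition 11.** *If (i) holds at a jet, then (i) and (ii) hold after an arbitrarily small change of $(\dot\xi,\ddot\xi)$ which preserves the values of $P$ and $\dot P$.*

*Proof.* Let $L$ be regular. Then $\partial_{\dot\xi}P$ has rank $k$, so the pairs $(\dot\xi,\ddot\xi)$ with the given values of $P$ and $\dot P$ form a manifold $\mathcal S$. Condition (i) is open, and $\dot\xi\ne0$ holds on an open dense subset of $\mathcal S$ near the given pair. It remains to make the covectors independent.

Since $\dim L\geq 2k$, there are independent $l_1,\dots,l_k\in L$ annihilated by all $e_a$. Let $l_b(\dot\xi)$ be the projection of $l_b$ onto $\ker\partial_{\dot\xi}P$ along a fixed complement. The matrix
$$M_{ab}=e_a\big(l_b(\dot\xi)\big)$$
is a function on $\mathcal S$ which vanishes at the given pair.

Choose $w$ such that $\partial_wp_a|_L=0$ for all $a$, and $\Omega_a(w,l_b)=\delta_{ab}$ whenever $d_a=1$. The derivative of $l_b(\dot\xi)$ along $w$ is then zero. Complete $w$ to a tangent vector $(w,w')$ of $\mathcal S$.

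If $d_a=1$, then $e_a$ equals $-\Omega_a(\dot\xi,\cdot)$ plus terms independent of $(\dot\xi,\ddot\xi)$. The derivative of $M_{ab}$ along $(w,w')$ is therefore $-\delta_{ab}$.

We may still add to $w'$ any $w''$ annihilated by the $dp_a(0)$. This changes the derivative of $M_{ab}$ by $-\partial_{l_b}\partial_{w''}p_a(0)$. By regularity, these numbers are arbitrary for $d_a\ge2$. Thus $M$ has derivative $-\mathrm{Id}$ along some curve in $\mathcal S$, and it is invertible at nearby points of that curve. There the $e_a$ are independent modulo the $dp_a(0)$. $\square$

Conditions (i) and (ii) involve only $x,\dot x,\ddot x$. After a small change of these entries which preserves $P=\dot P=0$, the higher derivatives can be adjusted to give a nearby jet of the system. We use this without further mention.

## IV. PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* Put $\nu=\nu(k,d)$ and
$$N=k\binom{\nu+d-1}{d-1}.$$
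Fix $x_0$, and suppose that all $\hat P_a$ vanish on a subspace $M\subset\mathbb K^{n+1}$ of dimension $N+1$. By nonsingularity, Proposition 8 applies to the maps $\Gamma_a=d\hat P_a$ on the complexification of $M$, with $b=N+1$ and $c\le N$. Hence, for a dense set of maps $A:\mathbb K^{\nu+1}\to M$, the map $A$ is injective and
$$w\mapsto(\partial_w\hat P_a\circ A)_a\in\bigoplus_a\mathcal H_{d_a-1}(\mathbb K^{\nu+1}) \tag{11}$$
is onto.

Suppose that $\hat P\circ A=0$, that (11) is onto, and that $\operatorname{im}A$ is not contained in $\{\tau=0\}$. Then $\operatorname{im}A$ is spanned by a vector $(1,v_1)$ and a subspace $\{0\}\times L$ of dimension $\nu$. The vector $(1,v_1)$ lies in the kernel of (11), so (11) remains onto when restricted to $\{\tau=0\}$. Dehomogenizing shows that $L$ is regular for the velocity list at $(x_0,v_1)$. By Proposition 11 and Theorem 10, every jet of the system over $(x_0,v_1)$ is a limit of jets at which the system is flat. The flat outputs depend on $x,\dots,x^{(d-1)}$, that is, on $x,u,\dots,u^{(d-2)}$.

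(a) Let $M$ be spanned by the vectors $(1,v)$ with $v$ in the given affine subspace. We can choose $A$ so that $v_1$ is arbitrarily close to $v_0$.

(b) Suppose that the $\hat P_a$ vanish on a subspace of dimension at most $N$. Extending it by a vector from a complement imposes at most $k\binom{N+d}{d}$ homogeneous equations of positive degree on that vector. These have a nonzero complex solution if $n\ge N+k\binom{N+d}{d}$. Starting from the line through $(1,v_0)$, we see that (a) applies at every velocity.

(c) Theorem 5(a) provides $M$, and hence $A$. It remains to move $\operatorname{im}A$ out of $\{\tau=0\}$ if it lies there. Let $l,l'$ be independent vectors. Since $d_a\ge2$ and (11) is onto, the $2k$ covectors $d\hat P_a(Al)$ and $d\hat P_a(Al')$ are independent. After possibly exchanging $l$ and $l'$, the covector $d\tau$ is not a combination of the $d\hat P_a(Al)$. Choose $w$ annihilated by the latter with $d\tau(w)=1$.

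A variation $B$ of $A$ with $Bl=w$ changes $\hat P\circ A$, to first order, by forms vanishing at $l$. By (11), these can be cancelled by adding variations $\lambda\otimes w'$ with $\lambda(l)=0$. Since $A\mapsto\hat P\circ A$ is a submersion, the corrected variation is tangent to a curve of solutions of $\hat P\circ A=0$. This curve leaves $\{\tau=0\}$, and (11) remains onto along it. This proves (c).

Finally, suppose that $y=\varphi(x)$ is a flat output at a jet over $(x_0,v_0)$. Then $K=\ker d\varphi(x_0)$ has dimension $k$. The restriction of $\partial P/\partial\dot x$ to $K$ is singular at all velocities of $V_{x_0}$ near $v_0$. Otherwise, prescribing $y(t)$ would leave an explicit differential equation for the other $k$ coordinates, and $y$ would not determine $x$.

The same determinant then vanishes on the complex component of $V_{x_0}$ through $v_0$. The projection of this component along $K$ therefore has an image of dimension less than $m$, and fibers of positive dimension. A hyperplane tangent to the image at a generic point pulls back to a hyperplane tangent to the component along such a fiber.

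Consequently, there are a nonzero linear form $H$ on $\mathbb C^{n+1}$ and a projective curve $C\subset\{\hat P=0\}$ such that
$$H=\sum_a\lambda_a\,d\hat P_a$$
on the cone over $C$, away from the origin. By nonsingularity, the $\lambda_a$ are regular there and homogeneous of degree $1-d_a<0$. They are sections of negative line bundles on $C$, so they vanish. This contradicts $H\ne0$. $\square$

*Proof of Theorem 2.* We show that every nonempty open set of states contains a nonempty open subset over which the assertion holds. We may therefore shrink the domain freely.

A *presentation* consists of functions $z_1,\dots,z_r$ of $x$ with independent differentials, and forms $Q_1,\dots,Q_\kappa$ in $\dot x$ of degrees between $1$ and $d$, with holomorphic coefficients. We require that each $P_a$ be a polynomial in $(\dot z,Q)$ whose coefficients are functions of $z$.

Any holomorphic function of $x$ can be *adjoined* to $z$: on a smaller open set it is either a function of $z$ or can serve as an additional component. Adjoining the functions $P_a(x,0)$, and taking the remaining homogeneous parts of the $P_a$ as the $Q_i$, gives a presentation with $r\le k$ and $\kappa\le kd$.

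Given a presentation, choose coordinates $x=(z,\xi)$ and put $q_i=Q_i|_{\dot z=0}$. If $Q_i$ has degree one, regard it as a one-form and put $\Omega_i=d_\xi q_i$. Consider the homogeneous maps
$$v\mapsto dq_i(v),\qquad v\mapsto\Omega_i(\cdot,v), \tag{12}$$
where $dq_i$ denotes the gradient with respect to $\dot\xi$. Let $\nu=\nu(\kappa,d)$, let $c$ be the number associated with (12) in Proposition 8, and put
$$c'=\kappa\binom{\nu+d}{d}+\kappa\binom\nu2,\qquad b=c+c'.$$

Let $\mathbb F$ be the algebraic closure of the field of meromorphic functions on the domain. Any finitely many elements of $\mathbb F$ can be realized as holomorphic functions on a smaller open set. Suppose that the maps (12) violate the hypothesis of Proposition 8 over $\mathbb F$. The symmetric and skew parts of a matrix of rank less than $b$ have rank less than $2b$. Hence one of the following two cases occurs, with coefficients $c_i\in\mathbb F$ of which one, $c_j$, equals $1$.

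***Case 1.*** A combination $\sum c_iq_i$ of forms of equal degree at least two has a gradient vanishing in codimension less than $2b$. By Theorem 5(b),
$$\sum_ic_iQ_i=\sum_{l=1}^hR_lR_l'+\sum_{l=1}^r\dot z_lR_l'',$$
with forms $R_l,R'_l,R''_l$ of lower degree and with $h$ bounded in terms of $\kappa$ and $d$. Adjoin the $c_i$ and replace $Q_j$ by these forms.

***Case 2.*** For a combination of the forms of degree one, either $\sum c_iq_i=0$, or $\sum c_i\Omega_i$ has rank less than $2b$. Then the exterior derivative of $\theta=\sum c_iQ_i$ has rank at most $2(b+r+\kappa)$. On an open set where this rank is constant, Darboux's theorem gives
$$\theta=dg_0+\sum_{l=1}^{b+r+\kappa}f_l\,dg_l.$$
Adjoin the $c_i,f_l,g_l$ and discard $Q_j$.

Either step produces a presentation. It decreases lexicographically the tuple counting the forms of degrees $d,d-1,\dots,1$, and the new value of $r+\kappa$ is bounded in terms of the old value and $d$. The possible sequences of these numerical data thus form a finitely branching tree without infinite branches. By König's lemma, the procedure ends with $r+\kappa\le n_1(k,d)$.

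If $\kappa=0$, we are done. Otherwise the maps (12) satisfy the hypothesis of Proposition 8 over $\mathbb F$. Its failure is a Zariski closed condition on their coefficients. After shrinking, it therefore holds at every $x$.

Fix a jet of the system, with $\dot\xi=v_0$. For $\tau\in\mathbb C$, $v\in E$ and $A:\mathbb C^\nu\to E$, consider the linear map which sends $w\in E$ to the following forms in $(l_0,l)\in\mathbb C\times\mathbb C^\nu$:
$$\partial_{\dot\xi}Q_i(l_0\tau\dot z,\ l_0v+Al)\,w,\qquad \Omega_i(w,\ l_0v+Al). \tag{13}$$
The triples $(\tau,v,A)$ for which this map is not onto form a closed cone. By Proposition 8, its slice $\tau=0$ has codimension greater than $c'$. The slice $\tau=1$ of a closed cone has no larger dimension than the slice $\tau=0$, so the same bound holds there.

The conditions
$$Q_i(\dot z,v+Al)=Q_i(\dot z,v_0)\quad\text{for all }l,\qquad A^*\Omega_i=0$$
amount to at most $c'$ polynomial equations for $(v,A)$, and $(v_0,0)$ satisfies them. Hence they have solutions arbitrarily close to $(v_0,0)$ for which (13) is onto at $\tau=1$. For such a solution, $A$ is injective, because some of the forms in (13) have positive degree. Its image is a regular subspace for the velocity list of $Q$ at $(\dot z,v)$.

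The values of $z,\dot z,Q$ are unchanged, so $(\dot z,v)$ is a velocity of the system. Apply Proposition 11 and Theorem 10 to $Q$, with $\eta=z$. The perturbation in Proposition 11 preserves $P=\dot P=0$, since $P$ is a function of $(z,\dot z,Q)$. We obtain charts $(z,Q,y)$ at a dense set of jets of the system, and this set is open. $\square$

## V. EXAMPLES

The steps of Section III can be followed by hand for the cubic equation
$$\dot x_4(\dot x_2+\dot x_1\dot x_3)+\dot x_3=c(x),$$
where $c$ is arbitrary. This equation is too small to satisfy our hypotheses, but the required foliations are explicit. Take $u_i=\dot x_i$, $i=1,2,3$, as inputs, and assume $g=u_2+u_1u_3>0$.

Prescribing $y_1=x_1$ leaves a quadratic equation. Prescribing also $y_2=x_2+u_1x_3$ gives $g=\dot y_2-\ddot y_1x_3$ and leaves the equation $g\dot x_4+\dot x_3=c$, of degree one. For
$$y_3=\dot u_1x_4-\ln g$$
we obtain
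$$\dot y_3=y_1^{(3)}x_4+\frac{\ddot y_1c(x)-\ddot y_2+y_1^{(3)}x_3}{g},$$
which contains no derivative of $x_3$ or $x_4$. Substitute $x_2=y_2-\dot y_1x_3$. The Jacobian determinant of $(y_3,\dot y_3)$ with respect to $(x_3,x_4)$ is then affine in $\ddot y_2$, with coefficient $\ddot y_1^2/g^2$. Thus $y$ is an $(x,u,\dot u)$-flat output at generic jets.

For a nonsingular example, let $d\ge3$ be odd, let $N$ be the constant for $k=1$, and consider the real equation
$$\dot x_1^d+\dots+\dot x_n^d=1+R(x,\dot x),\qquad n\ge2N+1,$$
where $R$ has degree at most $d$ in $\dot x$. For $R=0$, the velocity set contains the $N$-dimensional affine subspace given by $v_1=1$ and $v_{2i}=-v_{2i+1}$ for $i\le N$, with the other components zero. The proof of Theorem 1 provides a regular subspace, which persists under perturbation.

The system is therefore flat on a nonempty open set of jets whenever the coefficients of $R$ are small at one point $x_0$. No condition is imposed on their derivatives. On the other hand, near a velocity with all components positive, the Hessian of the equation is definite for small $R$. There the velocity set contains no line, and the system is not flat.

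## VI. CONCLUSIONS

For nonsingular systems of degrees between $2$ and $d$ in the velocities, rulings by lines are necessary for flatness, and rulings of dimension $N(k,d)$ are sufficient at generic points. Flatness in this range requires no integrability condition, but it cannot be achieved by a function of the state alone. Our constants grow rapidly with $d$, and we have not tried to optimize them. The bound $d-2$ on the number of input derivatives is optimal for $d=2$. For larger $d$ we have not determined the minimal order. In particular, we leave open whether the absence of $(x,u)$-flat outputs found in [10] occurs on an open set of flat systems of this class.

## APPENDIX

### A. Proof of Proposition 9

The derivative of $S_a^\varepsilon$ at $G$ in the direction $H$ is
$$\beta_aH+\sum_iv_i\,\partial_{\zeta_i}(\alpha_aH).$$
Choose a subspace of $E$ on which (4) is bijective at the origin. For given forms $g_a$, solve the linear algebraic equations
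$$\alpha_aH=0,\qquad\beta_aH=g_a$$
in this subspace. This defines a right inverse $H=R^\varepsilon(G)g$ of the derivative. It acts pointwise on $g$, with coefficients depending on $\varepsilon$ and the $2$-jet of $G$. It is defined on a fixed neighborhood of the origin, for small $\varepsilon$ and for $G$ close to $G_0$ in $C^2$.

In the real case, work with smooth maps on a small closed ball. The map $(\varepsilon,G)\mapsto(\varepsilon,S^\varepsilon(G))$ and the resulting right inverses of its derivative are given by differential operators, and hence are smooth and tame. The Nash–Moser theorem [19, Part III, Theorem 1.1.3] states that a smooth tame map between tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses. Applying it to arbitrarily small neighborhoods of $(0,G_0)$ proves the assertion.

In the complex case, use the Newton iteration
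$$G^0=G_0,\qquad G^{j+1}=G^j-R^\varepsilon(G^j)S^\varepsilon(G^j).$$
Let $a_j$ be the supremum norm of $S^\varepsilon(G^j)$ on the polydisc of radius $r(1+2^{-j})$, for a fixed small $r$. Suppose that the $2$-jets have so far remained close to that of $G_0$. By Cauchy's estimates, the $2$-jet of $G^{j+1}-G^j$ is bounded by $C4^ja_j$ on the next polydisc. Taylor's formula gives
$$a_{j+1}\le C4^ja_j^2.$$
The numbers $b_j=C4^{j+1}a_j$ thus satisfy $b_{j+1}\le b_j^2$ and $b_0=O(\varepsilon)$. For small $\varepsilon$, their sum is $O(\varepsilon)$. The $2$-jets therefore do remain close to that of $G_0$, and the iteration converges on the polydisc of radius $r$ to the required solution. $\square$

## REFERENCES

[1] M. Fliess, J. Lévine, P. Martin and P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *Int. J. Control*, vol. 61, 1995.

[2] D. Hilbert, "Über den Begriff der Klasse von Differentialgleichungen," *Math. Ann.*, vol. 73, 1912.

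[3] É. Cartan, "Sur l'équivalence absolue de certains systèmes d'équations différentielles et sur certaines familles de courbes," *Bull. Soc. Math. France*, vol. 42, 1914.

[4] G. Hartl, *Structural Properties and Control of Flat Systems: Quasi-Static Feedback Linearization and Triangular Forms*, dissertation, Johannes Kepler University Linz, 2026, arXiv:2612.43368.

[5] B. Charlet, J. Lévine and R. Marino, "On dynamic feedback linearization," *Systems Control Lett.*, vol. 13, 1989.

[6] P. Martin and P. Rouchon, "Any (controllable) driftless system with $m$ inputs and $m+2$ states is flat," *Proc. 34th IEEE Conf. Decision and Control*, 1995.

[7] W. M. Sluis, "A necessary condition for dynamic feedback linearization," *Systems Control Lett.*, vol. 21, 1993.

[8] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Systems Estim. Control*, vol. 4, 1994.

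[9] D. Avanessoff and J.-B. Pomet, "Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states," *ESAIM Control Optim. Calc. Var.*, vol. 13, 2007.

[10] C. Gstöttner, B. Kolar and M. Schöberl, "A flat system possessing no $(x,u)$-flat output," arXiv:2206.03845, 2022.

[11] J. Harris, B. Mazur and R. Pandharipande, "Hypersurfaces of low degree," *Duke Math. J.*, vol. 95, 1998.

[12] R. Beheshti and E. Riedl, "Linear subspaces of hypersurfaces," *Duke Math. J.*, vol. 170, 2021.

[13] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, vol. 63, 1956.

[14] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[15] W. M. Schmidt, "The density of integer points on homogeneous varieties," *Acta Math.*, vol. 154, 1985.

[16] T. Ananyan and M. Hochster, "Small subalgebras of polynomial rings and Stillman's conjecture," *J. Amer. Math. Soc.*, vol. 33, 2020.

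[17] B. J. Birch, "Homogeneous forms of odd degree in a large number of variables," *Mathematika*, vol. 4, 1957.

[18] J. Starr, "Veronese varieties contained in hypersurfaces," preprint, 2017.

[19] R. S. Hamilton, "The inverse function theorem of Nash and Moser," *Bull. Amer. Math. Soc.*, vol. 7, 1982.
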